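\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\ch}{\operatorname{ch}}

\title{The Price of Using Only LD Scores in\\ Bi-directional Mendelian Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reciprocal causal effects can be estimated from GWAS summary data by independent component analysis. The H-JADE estimator of Mo and Zhao does so using linkage disequilibrium (LD) scores in place of the LD matrix. We determine the worst-case cost of this substitution. Consider $N$ variants with independent direct effects that have bounded sixteenth moments and non-degenerate kurtosis, Gaussian sampling errors of fixed variance correlated through LD, and an LD matrix with eigenvalues between a fixed $\epsilon\in(0,1)$ and $L$. If the matrix is known, the minimax mean squared error has order $1/N$ for every $L$. If only its LD scores are known, the order is $\min(1,L^4/N)$, even without sampling error. Uniformly consistent estimation from LD scores is therefore possible exactly when $L=o(N^{1/4})$. For $\epsilon\le1/7$ and $L\to\infty$ in this range, we also find the exact constant. It is attained in linear time by a version of H-JADE that omits LD-score normalisation; with the normalisation, the asymptotic variance can exceed a multiple of $L^{14/3}/N$. The lower bound uses random LD matrices that all have the same LD scores and the same spectrum.

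\medskip
\noindent\textbf{Keywords:} Fisher information; GWAS; Independent component analysis; LD score; Minimax lower bound.
\end{abstract}

\section{Introduction}

Bi-directional Mendelian randomization (MR) asks how strongly each of two traits affects the other. The usual data are marginal associations from genome-wide association studies (GWAS), in which linkage disequilibrium (LD) mixes the effects of different variants. The LD matrix is large and difficult to estimate. Following \citet{ldsc}, many methods replace it by one number per variant, the LD score.

\citet{mz} showed that LD scores suffice to identify both causal effects when the direct genetic effects are independent and non-Gaussian. They treat the summary data as a noisy independent component analysis (ICA) model and orient the solution by stability, as in \citet{lacerda}. Their estimator, H-JADE, adapts the algorithm of \citet{jade} and is root-$N$ consistent under local dependence. Earlier work used mixed fourth moments of marginal associations to study causal direction \citep{lcv}, and a parametric likelihood to estimate both effects \citep{lhc}. These methods leave a basic question open. LD makes marginal associations closer to Gaussian, which weakens the signal on which ICA depends. Is the resulting loss due to the use of fourth moments, to LD itself, or to knowing only the LD scores?

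Several lines of work bear on this question. \citet{hdl} found that a likelihood using the LD matrix estimates genetic correlation more precisely than LD score regression, and \citet{azriel} gave conditions for consistency of LD-score estimators of heritability. Both concern particular estimators of second-order parameters. \citet{proxy} proved minimax lower bounds for sparse regression with a reference panel; their bounds assume a bounded LD spectrum and vanish as the GWAS and the panel grow. \citet{sokol} and \citet{auddy} studied the limits of ICA with independent observations. Closest to our upper bound, \citet{fan} estimate moments of an effect distribution from Hermite polynomials of marginal statistics, extending the use of LD fourth moments by \citet{ld4m}. Their lower bounds concern a known design with too few observations. To our knowledge, no earlier result gives the minimax cost of knowing only LD scores in a problem identified by non-Gaussianity.

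\subsection{Our approach and contributions}

We consider LD matrices with eigenvalues in $[\epsilon,L]$, where $\epsilon$ is fixed and $L$ may grow with the number of variants $N$. Such a matrix can be inverted stably, so LD alone does not change the rate of estimation. Under the assumptions of Section~\ref{sec:model}, our main result is that the minimax mean squared error of the causal effects has order
\[
 \frac1N\quad\text{given the LD matrix},\qquad\qquad
 \min\Bigl(1,\frac{L^4}{N}\Bigr)\quad\text{given the LD scores}.
\]
The lower bound applies to every function of the summary statistics and LD scores. It holds even if the GWAS have no sampling error and the analyst knows the standardised effect distributions, the LD block boundaries and all eigenvalues of the LD matrix.

Our second contribution is the exact constant when $\epsilon\le1/7$, $L\to\infty$ and $L^4/N\to0$. It is attained by a fourth-moment estimator that agrees with H-JADE, apart from centring and truncation, when the LD scores are equal. In this regime, neither higher moments nor a correctly specified likelihood can improve the worst-case risk to first order. When LD scores are unequal, H-JADE can be improved: we give an example in which its normalisation step costs a further factor of order at least $L^{2/3}$.

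The lower bound rests on a construction that applies to any positive-definite LD matrix. We take many copies of the matrix and rotate the copies of each variant among themselves. This preserves the LD scores and the spectrum exactly. For normal scale mixtures, we show that a variant with LD score $\ell$ then contributes Fisher information at most of order $\ell^{-4}$.

Section~\ref{sec:model} states the model, and Section~\ref{sec:est} defines the estimator and bounds its risk. Section~\ref{sec:theory} gives the information bound and the minimax theorem. Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Material.

\section{Summary-data model and minimax risks}
\label{sec:model}

\subsection{Causal effects and marginal associations}

Let $\beta=(\beta_{12},\beta_{21})^\top$, where $\beta_{jk}$ is the effect of trait $k$ on trait $j$. Let $\sigma_k^2$ be the variance of the direct genetic effects on trait $k$, and collect the standardised direct effects in $\eta\in\mathbb R^{N\times2}$. The model of \citet{mz} can be written as
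\begin{equation}\label{eq:model}
 \widehat\Gamma=R\eta M^\top+E,\qquad
 M=\frac1{1-\beta_{12}\beta_{21}}
 \begin{pmatrix}\sigma_1&\beta_{12}\sigma_2\\ \beta_{21}\sigma_1&\sigma_2\end{pmatrix}.
\end{equation}
Here $R$ is the LD correlation matrix, with LD scores $\ell_j=\sum_kR_{jk}^2$. The causal effects are $\beta(M)=(M_{12}/M_{22},\,M_{21}/M_{11})^\top$.

\begin{assumption}[Stability]\label{as:1}
The vector $(\beta_{12},\beta_{21},\sigma_1,\sigma_2)$ lies in a fixed set $\Theta$. This set is the closure of a nonempty bounded open set, and $|\beta_{12}\beta_{21}|<1$ and $\sigma_1,\sigma_2>0$ throughout $\Theta$.
\end{assumption}

\begin{assumption}[Sampling error]\label{as:2}
The error $E$ is centred Gaussian and independent of $\eta$, with $\Cov(E_{jk},E_{j'k'})=R_{jj'}\Sigma_{kk'}$. The $2\times2$ matrix $\Sigma\succeq0$ is fixed and known, and may be zero.
\end{assumption}

This is the usual error model when the GWAS sample sizes do not vary across variants. Mo and Zhao also allow them to vary.

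\begin{assumption}[Direct effects]\label{as:3}
The entries of $\eta$ are independent. Those in column $k$ have a common law with mean zero, variance one, fourth cumulant $\kappa_k$ and sixteenth moment at most $K_0$. For a fixed $\kappa>0$, $\kappa_1^2+\kappa_2^2\ge\kappa^2$.
\end{assumption}

By a \emph{normal scale mixture} we mean a finite mixture of centred normal laws with positive variances. We take $K_0$ large enough that Assumption~\ref{as:3} admits a pair of such mixtures with $\kappa_1^2+\kappa_2^2=\kappa^2$.

Second moments determine $S=MM^\top$, and hence determine $M$ up to an orthogonal factor. Write
\[
 U_\theta=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix},\qquad
 \dot\beta=\frac{d}{d\theta}\beta(MU_\theta)\Big|_{\theta=0}
 =(1-\beta_{12}\beta_{21})\begin{pmatrix}-\sigma_1/\sigma_2\\ \sigma_2/\sigma_1\end{pmatrix},
\]
and put $V=\max_\Theta\|\dot\beta\|^2$.

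\subsection{Two levels of knowledge about LD}

Fix $\epsilon\in(0,1)$. For $L\ge1$, let $\mathcal R_N(L)$ be the set of $N\times N$ correlation matrices with $\epsilon I\preceq R\preceq LI$. These matrices satisfy
\begin{equation}\label{eq:chord}
 R^2\preceq(L+\epsilon)R-\epsilon LI,\qquad\text{so that}\qquad
 \ell_j\le\ell_*:=(1-\epsilon)L+\epsilon .
\end{equation}
Define
\[
 \mathfrak R_{\rm score}(N,L)=\inf_{\widehat\beta}\ \sup\ \E\|\widehat\beta-\beta\|^2 .
\]
The infimum is over measurable functions of $(\widehat\Gamma,\ell_1,\ldots,\ell_N)$. The supremum is over $R\in\mathcal R_N(L)$ and all models satisfying Assumptions~\ref{as:1}--\ref{as:3}. Define $\mathfrak R_{\rm matrix}(N,L)$ in the same way, using functions of $(\widehat\Gamma,R)$. Unless stated otherwise, the constants $c,C>0$ and those implicit in $\asymp$ depend only on $(\Theta,\Sigma,\kappa,K_0,\epsilon)$.

\section{Estimation from LD scores}
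\label{sec:est}

\subsection{An unnormalised version of H-JADE}

Let $x_j^\top$ be row $j$ of $\widehat\Gamma$, and put $H_4(x;v)=x^4-6vx^2+3v^2$. We identify quartic forms on $\mathbb R^2$ with symmetric tensors of order four. Set
\begin{equation}\label{eq:est}
 \widehat S=\frac{\sum_j(x_jx_j^\top-\Sigma)}{\sum_j\ell_j},\qquad
 \widehat Q(u)=\sum_{j=1}^NH_4\bigl(u^\top x_j;\,u^\top(\ell_j\widehat S+\Sigma)u\bigr).
\end{equation}
The first statistic is a bivariate form of the estimator of \citet{gwash}. The second is an unweighted Hermite sum of the kind used by \citet{fan}.

For an orthogonal matrix $U$, let $T^U$ be the tensor of $u\mapsto\widehat Q(\widehat S^{-1/2}Uu)$. Let $\widehat U$ minimise the JADE criterion
\begin{equation}\label{eq:jade}
 (T^U_{1112})^2+2(T^U_{1122})^2+(T^U_{1222})^2 .
\end{equation}
Order the columns of $\widehat M=\widehat S^{-1/2}\widehat U$ so that $|\widehat M_{12}\widehat M_{21}|\le|\widehat M_{11}\widehat M_{22}|$. Our estimator $\widetilde\beta$ is the projection of $\beta(\widehat M)$ onto a fixed ball whose interior contains every $\beta$ allowed by $\Theta$. If any step is undefined, set $\widetilde\beta=0$. The computation takes $O(N)$ operations.

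H-JADE first divides $x_j$ by $\ell_j^{1/2}$ and subtracts the sample mean. We always use it with an orthonormal basis of the symmetric $2\times2$ matrices, so that its criterion is a multiple of \eqref{eq:jade}. If the LD scores are equal, then $\widehat Q(u)=\sum_j(u^\top x_j)^4-3N\widehat v^{\,2}$, where $\widehat v=N^{-1}\sum_j(u^\top x_j)^2$. In that case $\widetilde\beta$ is exactly H-JADE without centring, followed by the projection.

\begin{theorem}[Risk bound]\label{thm:upper}
Suppose Assumptions~\ref{as:1}--\ref{as:3} hold, $L^4\le N$ and $R\in\mathcal R_N(L)$. Then $\E\|\widetilde\beta-\beta\|^2\le CL^4/N$. If also $\epsilon\le1/7$, then
\[
 \E\|\widetilde\beta-\beta\|^2\le
 \frac{6\|\dot\beta\|^2\ell_*^4}{(\kappa_1^2+\kappa_2^2)N}
 \Bigl(1+\frac C{\sqrt L}+\frac{CL^2}{\sqrt N}\Bigr).
\]
\end{theorem}

No mixing condition or ordering of the variants is needed. The fourth-order signal is proportional to $q=\sum_{j,k}R_{jk}^4\ge N$, and the Schur product theorem bounds its variance by $CL^4q$.

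\subsection{The effect of LD-score normalisation}

Normalisation gives variant $j$ the weight $\ell_j^{-2}$ in the fourth moments. A small set of variants with moderate LD scores but highly correlated associations can then dominate the variance.

\begin{proposition}[Normalisation can lose a power of $L$]\label{prop:norm}
Let $\Sigma=0$ and $M=I_2$. Let the first source be a non-normal normal scale mixture and the second be normal. For every large integer $t$, with $L=t^3$, there is a correlation matrix $R_*$ with eigenvalues in $[\epsilon,L]$ that has the following property. If $R$ is block diagonal with a growing number of copies of $R_*$, then $\sqrt N$ times the H-JADE estimate of $\beta_{21}$ has a normal limit with variance at least $cL^{14/3}$. Here $c$ depends only on $\epsilon$ and the first source law.
\end{proposition}

This is a worst-case comparison. For other LD matrices, giving more weight to variants with low LD scores may well help.

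\section{Theoretical limits}
\label{sec:theory}

\subsection{LD matrices with the same scores and spectrum}

Let $R_0$ be a positive-definite $J\times J$ correlation matrix with LD scores $\ell_1,\ldots,\ell_J$. Let $O=(O_1,\ldots,O_J)$ consist of independent Haar-distributed orthogonal $r\times r$ matrices. The \emph{random $r$-lift} of $R_0$ is the matrix $R$ of order $m=Jr$ with blocks
\begin{equation}\label{eq:lift}
 R_{ab}=(R_0)_{ab}\,O_aO_b^\top,\qquad 1\le a,b\le J .
\end{equation}
It is orthogonally similar to $R_0\otimes I_r$, and the $a$th diagonal block of $R^k$ is $(R_0^k)_{aa}I_r$. Every realisation is therefore a correlation matrix with the same LD scores and spectrum as $r$ unlinked copies of $R_0$.

Draw $R$ from \eqref{eq:lift}, and generate $\widehat\Gamma$ from \eqref{eq:model} with mixing matrix $MU_\theta$. Let $\mathcal I(\theta)$ be the Fisher information about $\theta$ in $\widehat\Gamma$. Here $O$ is unobserved, while $R_0$, $M$ and the source laws are known.

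\begin{theorem}[Information in a random lift]\label{thm:info}
Suppose Assumption~\ref{as:2} holds, $M$ is nonsingular, and the sources are independent unit-variance normal scale mixtures, not both normal. For every positive-definite correlation matrix $R_0$, every $r\ge J$ and every $\theta$,
\begin{equation}\label{eq:info}
 \mathcal I(\theta)^{1/2}\le
 \Biggl\{r\sum_{a=1}^J\frac{\kappa_1^2+\kappa_2^2}{6\ell_a^4}\Bigl(1+\frac C{\ell_a}\Bigr)\Biggr\}^{1/2}+C'.
\end{equation}
The constant $C$ depends only on $M$, $\Sigma$ and the source laws. The constant $C'$ depends on these quantities and satisfies the following.
\begin{enumerate}
\item[(i)] In general it may depend on $R_0$, but not on $r$.
\item[(ii)] If all off-diagonal entries of $R_0$ equal $\rho$, with $\rho$ in a fixed compact subset of $(0,1)$, it can be chosen independently of $J$, $r$ and $\rho$.
\end{enumerate}
\end{theorem}

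Informally, each marginal association in a lift consists of the variant's own effect and a nearly Gaussian term with $\ell_a-1$ times its variance. This reduces the standardised fourth cumulants by $\ell_a^{-2}$ and the information by $\ell_a^{-4}$. That marginal calculation does not prove the theorem, since it is equally valid when $R$ is known and LD can be undone. The proof compares the full joint density with that of a model with independent Gaussian errors. By invariance, their ratio depends only on $J$ Gram matrices of order four. We show that its derivatives contribute a bounded amount to the score.

Part (ii) makes the bound useful for growing $L$. A block of $J^4$ variants can have smallest eigenvalue $1/2$ and yet carry only bounded information about $\theta$.

\subsection{The minimax risk}

\begin{theorem}[The price of LD scores]\label{thm:main}
Suppose Assumptions~\ref{as:1}--\ref{as:3} hold.
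\begin{enumerate}
\item[(i)] Uniformly over $N\ge1$ and $L\ge1$,
\[
 \mathfrak R_{\rm matrix}(N,L)\asymp\frac1N,\qquad
 \mathfrak R_{\rm score}(N,L)\asymp\min\Bigl(1,\frac{L^4}N\Bigr).
\]
\item[(ii)] If $\epsilon\le1/7$, $L\to\infty$ and $L^4/N\to0$, then
\[
 \mathfrak R_{\rm score}(N,L)=\{1+o(1)\}\frac{6V\ell_*^4}{\kappa^2N}.
\]
\end{enumerate}
The estimator $\widetilde\beta$ attains both expressions for $\mathfrak R_{\rm score}$. Both lower bounds hold on a subclass in which all LD scores are equal and the source laws, LD blocks and LD spectrum are known. In part (i), the blocks can be taken to have at most $CL^4$ variants.
\end{theorem}

For fixed $L$, the matrices in part (i) have blocks of bounded size. The factor $L^4$ therefore already arises under finite-range dependence. When $L$ is of order $N^{1/4}$ or larger, no estimator based on LD scores is uniformly consistent, although root-$N$ estimation remains possible with the matrix.

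\section{Discussion and conclusion}
\label{sec:disc}

Theorem~\ref{thm:main} separates the three possible sources of loss named in the introduction. Over $\mathcal R_N(L)$, LD itself costs at most a constant factor. Restricting attention to fourth moments costs nothing in rate, and nothing in the constant in the regime of part (ii). The factor $L^4$ comes from knowing only the LD scores, and larger GWAS samples cannot remove it.

These are worst-case statements. In a random lift, LD consists of many weak correlations, whereas human LD also contains strong pairwise correlations that an estimator may exploit. Theorem~\ref{thm:info}(i) shows that LD scores and eigenvalues alone cannot certify such structure, because any positive-definite pattern shares them with its lifts.

We have not determined the minimax rate when LD blocks are much smaller than $L^4$, or the exact constant when $\epsilon>1/7$. Nor do the results cover estimators that use a reference panel or part of the LD matrix. It would be useful to know the smallest summary of LD that restores the rate $1/N$.

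\begin{thebibliography}{99}
\small
\bibitem[Auddy and Yuan(2023)]{auddy} Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.
\bibitem[Azriel et~al.(2025)]{azriel} Azriel, D., Davenport, S., and Schwartzman, A. (2025). Consistency of heritability estimation from summary statistics in high-dimensional linear models. arXiv:2502.11144.
\bibitem[Barbour(1986)]{barbour} Barbour, A.~D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. \emph{Probability Theory and Related Fields}, 72:289--303.
\bibitem[Bulik-Sullivan et~al.(2015)]{ldsc} Bulik-Sullivan, B.~K., Loh, P.-R., Finucane, H.~K., et~al. (2015). LD score regression distinguishes confounding from polygenicity in genome-wide association studies. \emph{Nature Genetics}, 47:291--295.
\bibitem[Burkholder(1973)]{burk} Burkholder, D.~L. (1973). Distribution function inequalities for martingales. \emph{The Annals of Probability}, 1:19--42.
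\bibitem[Cardoso and Souloumiac(1993)]{jade} Cardoso, J.-F. and Souloumiac, A. (1993). Blind beamforming for non-Gaussian signals. \emph{IEE Proceedings F}, 140:362--370.
\bibitem[Darrous et~al.(2021)]{lhc} Darrous, L., Mounier, N., and Kutalik, Z. (2021). Simultaneous estimation of bi-directional causal effects and heritable confounding from GWAS summary statistics. \emph{Nature Communications}, 12:7274.
\bibitem[Fan et~al.(2026)]{fan} Fan, Z., Shen, Y., Wang, H., and Wu, Y. (2026). Empirical Bayes linear regression in high dimensions: method of moments and sub-linear sample complexity. arXiv:2608.16771.
\bibitem[Fathi(2021)]{fathi} Fathi, M. (2021). Higher-order Stein kernels for Gaussian approximation. \emph{Studia Mathematica}, 256:241--258.
\bibitem[Gill and Levit(1995)]{gill} Gill, R.~D. and Levit, B.~Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79.
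\bibitem[Lacerda et~al.(2008)]{lacerda} Lacerda, G., Spirtes, P., Ramsey, J., and Hoyer, P.~O. (2008). Discovering cyclic causal models by independent components analysis. In \emph{Uncertainty in Artificial Intelligence}, pages 366--374.
\bibitem[Li et~al.(2022)]{proxy} Li, S., Cai, T.~T., and Li, H. (2022). Estimation and inference with proxy data and its genetic applications. arXiv:2201.03727.
\bibitem[Miettinen et~al.(2015)]{miet} Miettinen, J., Taskinen, S., Nordhausen, K., and Oja, H. (2015). Fourth moments and independent component analysis. \emph{Statistical Science}, 30:372--390.
\bibitem[Mo and Zhao(2026)]{mz} Mo, L. and Zhao, Q. (2026). Identification and inference of bi-directional causal effects in Mendelian randomization without instrument selection. arXiv:2611.18291.
\bibitem[Ning et~al.(2020)]{hdl} Ning, Z., Pawitan, Y., and Shen, X. (2020). High-definition likelihood inference of genetic correlations across human complex traits. \emph{Nature Genetics}, 52:859--864.
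\bibitem[O'Connor and Price(2018)]{lcv} O'Connor, L.~J. and Price, A.~L. (2018). Distinguishing genetic correlation from causation across 52 diseases and complex traits. \emph{Nature Genetics}, 50:1728--1734.
\bibitem[O'Connor et~al.(2019)]{ld4m} O'Connor, L.~J., Schoech, A.~P., Hormozdiari, F., Gazal, S., Patterson, N., and Price, A.~L. (2019). Extreme polygenicity of complex traits is explained by negative selection. \emph{The American Journal of Human Genetics}, 105:456--476.
\bibitem[Schwartzman et~al.(2019)]{gwash} Schwartzman, A., Schork, A.~J., Zablocki, R., and Thompson, W.~K. (2019). A simple, consistent estimator of SNP heritability from genome-wide association studies. \emph{The Annals of Applied Statistics}, 13:2509--2538.
\bibitem[Sokol et~al.(2014)]{sokol} Sokol, A., Maathuis, M.~H., and Falkeborg, B. (2014). Quantifying identifiability in independent component analysis. arXiv:1401.7899.
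\end{thebibliography}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\noindent We write $\|\cdot\|_p$ for the $L^p$ norm of a random quantity, $\|\cdot\|_F$ for the Frobenius norm, and $\He_k$ for the monic Hermite polynomial of degree $k$.

\section{Technical details}

\subsection{Two auxiliary facts}

\begin{lemma}[Multilinear forms]\label{lem:poly}
Let $\zeta_1,\zeta_2,\ldots$ be independent and $p\ge2$. Suppose the variables $f_{i,t}(\zeta_i)$ are centred and have $L^p$ norms at most $K$. Then
\[
 \Bigl\|\sum_{i_1<\cdots<i_s}c_{i_1\cdots i_s}\prod_{t=1}^sf_{i_t,t}(\zeta_{i_t})\Bigr\|_p
 \le C_{p,s}K^s\Bigl(\sum c_{i_1\cdots i_s}^2\Bigr)^{1/2}.
\]
In particular, if the $\zeta_i$ are centred with uniformly bounded $L^{2p}$ norms, then $\|\zeta^\top A\zeta-\E\zeta^\top A\zeta\|_p\le C\|A\|_F$.
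\end{lemma}

\begin{proof}
For martingale differences $d_i$, the square-function inequality \citep{burk} and Minkowski's inequality give $\|\sum d_i\|_p^2\le C_p\sum\|d_i\|_p^2$. Group the terms by their largest index and use induction on $s$.
\end{proof}

The next identity is a cumulant expansion in the manner of \citet{barbour}. Its remainder is a higher-order Stein kernel \citep[cf.][]{fathi}.

\begin{lemma}[Stein expansion]\label{lem:stein}
Let $\xi$ be a normal scale mixture with variance $v$ and fourth cumulant $\kappa'$. There is a bounded function $w$ such that, for smooth $f$ with bounded derivatives,
\[
 \E\{\xi f(\xi)\}=v\,\E f'(\xi)+\frac{\kappa'}6\E f'''(\xi)+\E\{w(\xi)f^{(5)}(\xi)\}.
\]
\end{lemma}

\begin{proof}
Write $\xi=\sqrt\tau Z$, where $Z$ is standard normal and $\tau$ has smallest and largest values $\tau_-$ and $\tau_+$. Then $\kappa'=3\Var\tau$. For $g(t)=\E f'(\sqrt tZ)$, Gaussian integration by parts gives
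\[
 \E\{\xi f(\xi)\}=\E\{\tau g(\tau)\},\qquad
 g'(t)=\tfrac12\E f'''(\sqrt tZ),\qquad g''(t)=\tfrac14\E f^{(5)}(\sqrt tZ).
\]
The functional $g\mapsto\E\{\tau g(\tau)\}-v\E g(\tau)-\Var(\tau)\E g'(\tau)$ vanishes on affine functions. By Taylor's formula it equals $\int_{\tau_-}^{\tau_+}k(t)g''(t)\,dt$ for a bounded function $k$. For $t\in[\tau_-,\tau_+]$, the normal density with variance $t$ is at most a constant times the density of $\xi$. Hence this integral has the stated form.
\end{proof}

\subsection{Linearisation of the joint diagonaliser}

The following is the two-dimensional form of the standard expansion of JADE \citep[see][]{miet}. Let $b(S',Q')$ be the output of the procedure in Section~\ref{sec:est} when $(\widehat S,\widehat Q)$ is replaced by $(S',Q')$. It is unchanged when $Q'$ is multiplied by a positive number.

\begin{lemma}\label{lem:lin}
Let $t$ be the tensor of $u\mapsto Q'(M^{-\top}u)-\kappa_1u_1^4-\kappa_2u_2^4$, and put
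\[
 \vartheta(t)=\frac{\kappa_1t_{1112}-\kappa_2t_{1222}}{\kappa_1^2+\kappa_2^2}.
\]
Under Assumptions~\ref{as:1} and~\ref{as:3},
$\|b(S',Q')-\beta-\dot\beta\,\vartheta(t)\|\le C(\|S'-S\|+\|t\|^2)$.
\end{lemma}

\begin{proof}
First let $S'=S$ and write $U=S^{-1/2}MU_\theta$. Changing the sign of a column affects neither \eqref{eq:jade} nor $\beta$, so this loses no generality. Put $c_\theta=\cos\theta$ and $s_\theta=\sin\theta$. When $t=0$, the entries in \eqref{eq:jade} are
\[
 c_\theta s_\theta(\kappa_2s_\theta^2-\kappa_1c_\theta^2),\qquad
 c_\theta^2s_\theta^2(\kappa_1+\kappa_2),\qquad
 c_\theta s_\theta(\kappa_2c_\theta^2-\kappa_1s_\theta^2).
\]
The criterion is then $(\kappa_1^2+\kappa_2^2)c_\theta^2s_\theta^2$. Its minimum at zero is non-degenerate and unique modulo $\pi/2$. For small $(\theta,t)$, the criterion is, to second order,
\[
 (t_{1112}-\kappa_1\theta)^2+2t_{1122}^2+(t_{1222}+\kappa_2\theta)^2,
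\]
so its minimiser is $\vartheta(t)+O(\|t\|^2)$.

The implicit function theorem and strict stability show that $b$ is smooth near $(S',t)=(S,0)$. By compactness, the neighbourhood and the derivative bounds can be chosen uniformly in $(M,\kappa_1,\kappa_2)$. This proves the inequality in that neighbourhood. Outside it, $\|S'-S\|+\|t\|^2\ge c$, while the left side is at most $C(1+\|t\|)$ because $b$ is bounded.
\end{proof}

\section{Proofs of the theoretical results}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $q=\sum_{j,k}R_{jk}^4\ge N$. We use the following consequence of the Schur product theorem:
\begin{equation}\label{eq:schur}
 0\preceq A\preceq B\quad\Longrightarrow\quad\sum_{j,k}A_{jk}^4\le\sum_{j,k}B_{jk}^4 .
\end{equation}
Write $E=R^{1/2}Z\Sigma^{1/2}$ with $Z$ standard Gaussian, and let $\zeta\in\mathbb R^{4N}$ collect the entries of $\eta$ and $Z$. For a unit vector $u$,
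\[
 \widehat\Gamma u=W\zeta,\qquad W=[c_1R,\ c_2R,\ c_3R^{1/2},\ c_4R^{1/2}],
\]
where the $c_i$ are bounded and $(c_1,c_2)=u^\top M$. The matrix $K=WW^\top$ commutes with $R$ and satisfies $K\preceq CLR$. Thus $K^2\preceq CL^2R^2\preceq CL^3R$. Also $q_j=\sum_iW_{ji}^4$ satisfies $\sum_jq_j\le Cq$, because the rows of $R^{1/2}$ have unit length. Bounds for fixed $u$ extend to tensors by polarisation.

\paragraph{Estimating $S$.}
For $d_j\ge0$, Lemma~\ref{lem:poly} gives
\[
 \Bigl\|\sum_jd_j\{(u^\top x_j)^2-K_{jj}\}\Bigr\|_8^2\le C\sum_{j,k}d_jd_kK_{jk}^2
 \le C(\max_jd_j)^2L^2\sum_j\ell_j .
\]
Hence $\delta=u^\top(\widehat S-S)u$ satisfies $\|\delta\|_8\le CL(\sum_j\ell_j)^{-1/2}\le CL/\sqrt N$. Let $Q^0$ be \eqref{eq:est} with $S$ in place of $\widehat S$. Then
\[
 \widehat Q(u)-Q^0(u)=-6\delta\sum_j\ell_j\{(u^\top x_j)^2-K_{jj}\}+3\delta^2\sum_j\ell_j^2 .
\]
Since $\ell_j\le L$, the $L^4$ norm of this difference is at most $CL^3$.

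\paragraph{The fourth-order statistic.}
Let $T=\sum_jW_{j\cdot}^{\otimes4}$. The addition formula for Hermite polynomials gives
\[
 Q^0(u)=\sum_{i_1,\ldots,i_4}T_{i_1\cdots i_4}\prod_i\He_{\nu_i}(\zeta_i),
\]
where $\nu_i$ is the multiplicity of $i$ among $i_1,\ldots,i_4$. Therefore $\E Q^0(u)=q(\kappa_1c_1^4+\kappa_2c_2^4)$. Let $Q^1(u)$ be the sum of the terms with four distinct indices. By \eqref{eq:schur}, $\|T\|_F^2=\sum K_{jk}^4\le CL^4q$, so $\|Q^1(u)\|_4^2\le CL^4q$.

The coefficients with a repeated index satisfy
\[
 \sum_{i,a,b}T_{iiab}^2=\sum_{j,k}K_{jk}^2\sum_iW_{ji}^2W_{ki}^2
 \le\sum_jq_j(K^2)_{jj}\le CL^3q .
\]
Lemma~\ref{lem:poly} applies to these terms once $\He_3$ and $\He_4$ are centred. Centring $\He_4$ removes the mean. Centring $\He_3$ leaves the linear term $4\sum_b\zeta_b\sum_{i\ne b}\E(\zeta_i^3)T_{iiib}$. Apart from the terms $i=b$, which the last display controls, its coefficient vector is $4W^\top s$, where $s_j=\sum_i\E(\zeta_i^3)W_{ji}^3$. By Cauchy--Schwarz, $s_j^2\le CK_{jj}q_j\le CLq_j$. Thus $\|W^\top s\|^2\le CL^3q$, and
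\[
 \|Q^0(u)-\E Q^0(u)-Q^1(u)\|_4^2\le CL^3q .
\]

Apply Lemma~\ref{lem:lin} with $(S',Q')=(\widehat S,\widehat Q/q)$. Let $t^1$ be the tensor of $Q^1(M^{-\top}u)/q$. Since $L^4\le N\le q$, we have shown that $\|t\|_4\le CL^2/\sqrt N$ and $\|t-t^1\|_4\le CL^{3/2}/\sqrt N$. It follows that
\begin{equation}\label{eq:rmse}
 \|\widetilde\beta-\beta\|_2\le\|\dot\beta\|\,\|\vartheta(t^1)\|_2+C\frac{L^{3/2}}{\sqrt N}+C\frac{L^4}N .
\end{equation}
This proves the first assertion.

\paragraph{The constant.}
The variance of the multilinear form $\vartheta(t^1)$ is unchanged if $\zeta$ is replaced by a standard Gaussian vector. For Gaussian $\zeta$, restoring the terms with repeated indices can only increase the variance, by orthogonality. The restored statistic is a Wick polynomial of degree four in the vectors $M^{-1}x_j$. For a symmetric coefficient tensor $A$ and covariance $K'$, such a polynomial has variance $24\langle A,K'^{\otimes4}A\rangle$, which is increasing in $K'$. By \eqref{eq:chord},
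\[
 K'=R^2\otimes I_2+R\otimes M^{-1}\Sigma M^{-\top}\preceq K^+\otimes I_2,\qquad
 K^+=(L+\epsilon+C)R-\epsilon LI .
\]
Under the covariance $K^+\otimes I_2$, the sums corresponding to the entries $1112$ and $1222$ are uncorrelated. Each has variance $6\sum_{j,k}(K^+_{jk})^4$. Hence
\[
 \|\vartheta(t^1)\|_2^2\le\frac{6\sum_{j,k}(K_{jk}^+)^4}{(\kappa_1^2+\kappa_2^2)q^2}.
\]
If $\epsilon\le1/7$, then $(1-\epsilon)^{-4}\le2$. Separating diagonal and off-diagonal entries gives
\[
 \sum_{j,k}(K^+_{jk})^4\le(1+C/L)\,\ell_*^4\{N+2(q-N)\}\le(1+C/L)\,\ell_*^4q^2/N .
\]
Substitution in \eqref{eq:rmse} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:info}}

We treat both parts together. In part (i), set $\rho=1$ and allow constants to depend on $R_0$, so that powers of $J$ are constants. In part (ii), constants are uniform in $J$ and $\rho$. Write $Y=O_*(t)$ if, for every $p<\infty$, $\|Y\|_p\le C_pt$ whenever $r\ge\max(J,r_p)$. These bounds are uniform in $\theta$ and in all indices, and they multiply by H\"older's inequality.

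It suffices to consider $r$ larger than a constant. Indeed, the data are a randomisation of $\eta U_\theta^\top$, whose rows have finite Fisher information, so
\begin{equation}\label{eq:trivial}
 \mathcal I(\theta)\le Cm\le Cr^2 .
\end{equation}
For an $m\times2$ matrix, the subscript $a$ denotes its $r\times2$ submatrix in group $a$. The subscript $j$ denotes a row, written as a column vector.

\paragraph{Step 1: a representation of the score.}
Let $2\gamma^2$ be the smallest component variance of the two sources. Write $\eta=\xi+\gamma Z'$, where $Z'$ is standard Gaussian and independent of $\xi$. The entries of $\xi$ are independent normal scale mixtures with variance $v=1-\gamma^2$ and fourth cumulants $\kappa_1,\kappa_2$.

Fix $\theta_0$ and put $x=\widehat\Gamma(MU_{\theta_0})^{-\top}$. Given $O$, the matrix $x$ is the sum of $R\xi U_{\theta-\theta_0}^\top$ and independent Gaussian noise with covariance
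\[
 \gamma^2R^2\otimes I_2+R\otimes\Sigma_0,\qquad
 \Sigma_0=(MU_{\theta_0})^{-1}\Sigma(MU_{\theta_0})^{-\top}.
\]
Let $p(x\mid\xi)$ be the conditional density at $\theta_0$, averaged over $O$. The marginal density at $\theta$ is $\E_\xi\,p(x\mid\xi U_{\theta-\theta_0}^\top)$. Its derivative at $\theta_0$ is
\[
 \E_\xi\sum_j(\xi_{j1}\partial_{j2}-\xi_{j2}\partial_{j1})p(x\mid\xi),\qquad \partial_{jk}=\partial/\partial\xi_{jk}.
\]
Apply Lemma~\ref{lem:stein} to each term. The second derivatives cancel, leaving $\E_\xi\sum_j\mathcal D_jp(x\mid\xi)$, where
\[
 \mathcal D_j=\frac{\kappa_1}6\partial_{j1}^3\partial_{j2}-\frac{\kappa_2}6\partial_{j1}\partial_{j2}^3
 +w_1(\xi_{j1})\partial_{j1}^5\partial_{j2}-w_2(\xi_{j2})\partial_{j1}\partial_{j2}^5 .
\]
The score is therefore $\E(\Lambda\mid x)$, and
\begin{equation}\label{eq:Lambda}
 \mathcal I(\theta_0)^{1/2}\le\|\Lambda\|_2,\qquad
 \Lambda=\sum_{j=1}^m\frac{\mathcal D_jp(x\mid\xi)}{p(x\mid\xi)} .
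\end{equation}
All moments below are computed in the model at $\theta_0$.

\paragraph{Step 2: comparison with independent Gaussian errors.}
Put
\[
 y=x-(1-\rho)\xi,\qquad n=x-\xi=y-\rho\xi,\qquad \Omega_a=(\ell_a-v)I_2+\Sigma_0 .
\]
Then $\gamma^2\ell_aI_2\preceq\Omega_a\preceq C\ell_aI_2$, and $\ell_a\asymp J$. The diagonal blocks of $R-I$ and $(R-I)^2$ are $0$ and $(\ell_a-1)I_r$, so
\begin{equation}\label{eq:means}
 \E(\xi_a^\top n_a)=0,\qquad\E(n_a^\top n_a)=r\Omega_a .
\end{equation}
Set $z_a=n_a\Omega_a^{-1/2}$. Let $f_O(y,\xi)$ be the Gaussian density of $y$ given $(O,\xi)$. Let $f_0(y,\xi)$ be the density under which, given $\xi$, the rows of $n$ are independent and those in group $a$ are $\mathbb N(0,\Omega_a)$. Define
\[
 \Phi_O=f_O/f_0,\qquad\Phi=\E_O\Phi_O,\qquad\text{so that}\qquad p(x\mid\xi)=f_0\Phi .
\]
Let $X_a=[y_a,\xi_a]\in\mathbb R^{r\times4}$ and $G_a=X_a^\top X_a$. Multiplying $X_a$ and $O_a$ on the left by the same orthogonal matrix leaves $\Phi_O$ unchanged. By invariance of Haar measure, $\Phi$ is a function of $(G_1,\ldots,G_J)$ alone.

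\paragraph{Step 3: moment bounds.}
Write the noise in Step 1 as the symmetric square root of its covariance applied to a standard Gaussian $m\times2$ matrix $Z$. Call a random $r\times2$ matrix \emph{regular} for group $a$ if it has the form
\[
 O_a\sum_bO_b^\top(\xi_bA_b+Z_bB_b),\qquad\sum_b(\|A_b\|_F^2+\|B_b\|_F^2)\le C,
\]
with deterministic $2\times2$ matrices $A_b,B_b$. Let $Y$ and $Y'$ be regular for the same group. Given $O$, each entry of $Y^\top Y'$ is a quadratic form in the entries of $(\xi,Z)$. Its matrix has Frobenius norm $O(\sqrt r)$, and its mean is $O(r)$ and does not depend on $O$. Lemma~\ref{lem:poly} gives
\begin{equation}\label{eq:conc}
 \|Y\|_F=O_*(\sqrt r),\qquad Y^\top Y'-\E(Y^\top Y')=O_*(\sqrt r),
\end{equation}
and each entry of $Y$ is $O_*(1)$.

Regard $\log\Phi_O$ as a quadratic function of $(y,\xi)$. We claim that:
\begin{enumerate}
\item[(R1)] the matrices $\xi_a$, $z_a$, $J^{-1/2}y_a$, $\nabla_{y_a}\log\Phi_O$ and $J^{1/2}\nabla_{\xi_a}\log\Phi_O$ are regular;
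\item[(R2)] for an increment $(h,h')$ of $(y_a,\xi_a)$, the second-order term of $\log\Phi_O$ is bounded in absolute value by $C(\|h\|_F^2+\|h'\|_F^2/J)$.
\end{enumerate}
In part (i), both claims follow from \eqref{eq:lift}, because $R_0$ is fixed and invertible. In part (ii), let $P$ be the orthogonal projection with blocks $O_aO_b^\top/J$. Then $R=(1-\rho)I+\rho JP$ and
\[
 y=\rho JP\xi+(I-P)Z\,\Xi_0^{1/2}+PZ\,\Xi_1^{1/2}.
\]
Here $\Xi_i=\gamma^2\lambda_i^2I_2+\lambda_i\Sigma_0$, with $\lambda_0=1-\rho$ and $\lambda_1=1-\rho+\rho J$. The eigenvalues of $\Xi_0$ and $\Xi_1$ have orders $1$ and $J^2$. Moreover,
\begin{align*}
 \nabla_y\log f_O&=-(I-P)Z\,\Xi_0^{-1/2}-PZ\,\Xi_1^{-1/2},&\nabla_{y_a}\log f_0&=-n_a\Omega_a^{-1},\\
 \nabla_\xi\log f_O&=\rho JPZ\,\Xi_1^{-1/2},&\nabla_{\xi_a}\log f_0&=\rho\,n_a\Omega_a^{-1}.
\end{align*}
Since $\sqrt J(P\xi)_a$ and $\sqrt J(PZ)_a$ are regular, (R1) follows. The second-order term in (R2) is at most a constant times
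\[
 \|(I-P)h\|_F^2+J^{-2}\|P(h-\rho Jh')\|_F^2+J^{-1}\|h-\rho h'\|_F^2 .
\]
For $h'$ supported on one group, $\|Ph'\|_F^2=\|h'\|_F^2/J$. This proves (R2).

Differentiating the Gaussian integrals of $y$ and of $1$ gives
\[
 \E(y_a^\top\nabla_{y_a}\log f_O)=-rI_2,\quad
 \E(y_a^\top\nabla_{\xi_a}\log f_O)=\rho rI_2,\quad
 \E(\xi_a^\top\nabla_{\xi_a}\log f_O)=0 .
\]
By \eqref{eq:means}, the same three identities hold with $f_0$ in place of $f_O$. The means therefore cancel in $\Phi_O$, and (R1) and \eqref{eq:conc} yield
\begin{equation}\label{eq:Psi}
\begin{aligned}
 \Psi_{11}&:=y_a^\top\nabla_{y_a}\log\Phi_O=O_*(\sqrt m),\\
 \Psi_{12}&:=y_a^\top\nabla_{\xi_a}\log\Phi_O=O_*(\sqrt r),\\
 \Psi_{22}&:=\xi_a^\top\nabla_{\xi_a}\log\Phi_O=O_*(\sqrt{r/J}).
\end{aligned}
\end{equation}

Next let $D=\diag(\sqrt m,\sqrt m,\sqrt r,\sqrt r)$ and $\bar G_a=D^{-1}G_aD^{-1}$. We show that
\begin{equation}\label{eq:gram}
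 \bar G_a=O_*(1),\qquad\bar G_a^{-1}=O_*(1).
\end{equation}
By \eqref{eq:means}, $cI\preceq\E\bar G_a\preceq CI$. By \eqref{eq:conc}, $\bar G_a-\E\bar G_a=O_*(r^{-1/2})$. Hence the probability that $\bar G_a$ has an eigenvalue below $c/2$ decays faster than every power of $r$. By Cauchy--Schwarz, it remains to prove the crude bound $\bar G_a^{-1}=O_*(r)$.

Condition on $O$ and on the mixing variances of $\xi$. Then $(y,\xi)$ is Gaussian, and its precision form is at most
\[
 \gamma^{-2}\|\xi\|_F^2+\gamma^{-2}\|R^{-1}\{y+(1-\rho)\xi\}-\xi\|_F^2\le C(\|y\|_F^2+\|\xi\|_F^2).
\]
Its covariance is thus at least $c'I$. The squared distance from any column of $X_a$ to the span of the other three therefore stochastically dominates $c'\chi^2_{r-3}$. The reciprocals of these four squared distances sum to the trace of $G_a^{-1}$. Hence $G_a^{-1}=O_*(1/r)$ and $\bar G_a^{-1}=O_*(J)$, which suffices because $J\le r$.

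\paragraph{Step 4: derivatives of the density ratio.}
We prove that, for each fixed $k\ge1$,
\begin{equation}\label{eq:key}
 \Phi^{-1}\nabla_{G_a}^k\Phi=O_*(m^{-k/2}).
\end{equation}
Let $\ch(G)$ be the upper triangular Cholesky factor, so that $\ch(G)^\top\ch(G)=G$. For a small symmetric matrix $\Delta$, define
\[
 I+F(\Delta)=\ch(G_a)^{-1}\ch(G_a+\Delta)
 =D^{-1}\ch(\bar G_a)^{-1}\ch(\bar G_a+D^{-1}\Delta D^{-1})D .
\]
Then $X_a(I+F)$ has Gram matrix $G_a+\Delta$. In terms of the $2\times2$ blocks of $F$, the corresponding increments of $y_a$ and $\xi_a$ are
\[
 h=y_aF_{11},\qquad h'=y_aF_{12}+\xi_aF_{22}.
\]
The derivatives of $\ch$ at $\bar G_a$ are bounded by polynomials in $\|\bar G_a\|$ and $\|\bar G_a^{-1}\|$. The leading block of a Cholesky factor depends only on the leading block of its argument. By \eqref{eq:gram}, the derivatives at $\Delta=0$ thus satisfy
\begin{equation}\label{eq:F}
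 \nabla^kF_{11}=O_*(m^{-k}),\qquad\nabla^kF_{12}=O_*(J^{-1/2}r^{-k}),\qquad\nabla^kF_{22}=O_*(r^{-k}).
\end{equation}
The resulting change in $\log\Phi_O$ is
\[
 \lambda(\Delta)=\langle\Psi_{11},F_{11}\rangle+\langle\Psi_{12},F_{12}\rangle+\langle\Psi_{22},F_{22}\rangle
 +\mathcal Q(h,J^{-1/2}h'),
\]
where $\mathcal Q$ is a quadratic form of bounded operator norm, by (R2). Consider the $k$th derivatives at zero of the three inner products and of the two arguments of $\mathcal Q$. By \eqref{eq:conc}, \eqref{eq:Psi} and \eqref{eq:F}, each is
\[
 O_*\bigl(m^{1/2-k}+m^{-1/2}r^{1-k}\bigr)=O_*(m^{-k/2}),
\]
where we used $r\ge\sqrt m$. All these quantities vanish at $\Delta=0$. The product and chain rules now give $\nabla^ke^{\lambda}|_{\Delta=0}=O_*(m^{-k/2})$.

Given $(y,\xi)$, the law of $O$ has density $\Phi_O/\Phi$ with respect to Haar measure. Holding the other Gram matrices fixed, we obtain
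\[
 \Phi(G_a+\Delta)/\Phi(G_a)=\E\{e^{\lambda(\Delta)}\mid y,\xi\}.
\]
We may differentiate under the integral because $O$ ranges over a compact set. Jensen's inequality then proves \eqref{eq:key}.

\paragraph{Step 5: coupling with Gaussian rows.}
Let $\Pi_a$ project onto the columns of $\xi_a$. Given $\xi$, the law of $(z_1,\ldots,z_J)$ is invariant under separate orthogonal transformations of the groups that fix the columns of each $\xi_a$. Let $g$ be a standard Gaussian $m\times2$ matrix independent of everything else, and set
\[
 \widetilde z_a=\Pi_az_a+(I-\Pi_a)g_a(I+A_a),\qquad
 I+A_a=\{g_a^\top(I-\Pi_a)g_a\}^{-1/2}\{z_a^\top(I-\Pi_a)z_a\}^{1/2}.
\]
This replaces the orthonormal frame of each $(I-\Pi_a)z_a$ by an independent uniform frame. Hence $(\widetilde z,\xi)$ has the same law as $(z,\xi)$.

By \eqref{eq:means}, \eqref{eq:conc} and \eqref{eq:gram}, both matrices in braces equal $r\{I+O_*(r^{-1/2})\}$, and both $\xi_a^\top z_a$ and $\xi_a^\top g_a$ are $O_*(\sqrt r)$. The first matrix in braces is Wishart with $r-2$ degrees of freedom, so its inverse is $O_*(1/r)$. It follows that
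\[
 \widetilde z_a=g_a+g_aA_a+\xi_aA'_a,\qquad A_a,A'_a=O_*(r^{-1/2}).
\]

Let $\phi(z,\xi)$ be a polynomial of bounded degree in $z\in\mathbb R^2$, whose coefficients are bounded by a fixed polynomial in $\|\xi\|$. We claim that
\begin{equation}\label{eq:a}
 \sum_{j\in a}\phi(z_j,\xi_j)=O_*(\sqrt r)\qquad\text{if }\E\phi(g_j,\xi_j)=0 .
\end{equation}
If, for every $\xi$, $\phi(\cdot,\xi)$ is a combination of Hermite polynomials of total degree at least three, we claim also that
\begin{equation}\label{eq:b}
 \sum_{j\in a}\{\phi(\widetilde z_j,\xi_j)-\phi(g_j,\xi_j)\}=O_*(1).
\end{equation}
To prove both, expand $\phi(\widetilde z_j,\xi_j)$ about $g_j$. The terms of order at least two sum to $O_*(1)$. The first-order terms sum to $O_*(r^{-1/2})$ times entries of
\[
 \sum_{j\in a}\nabla_z\phi(g_j,\xi_j)\,(g_j^\top,\xi_j^\top).
\]
This matrix is always $O_*(r)$. Together with Lemma~\ref{lem:poly} applied to $\sum_{j\in a}\phi(g_j,\xi_j)$, this gives \eqref{eq:a}. Under the Hermite condition, its summands are independent and centred, so it is $O_*(\sqrt r)$. This gives \eqref{eq:b}.

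\paragraph{Step 6: summing over variants.}
Let $j$ belong to group $a$, and let $X_j=(y_j^\top,\xi_j^\top)^\top$. Add $\delta\in\mathbb R^2$ to $\xi_j$ while keeping $x$ fixed. Then $G_a$ changes by
\[
 \Delta_j(\delta)=X_j\bar\delta^\top+\bar\delta X_j^\top+\bar\delta\bar\delta^\top,\qquad
 \bar\delta=(-(1-\rho)\delta^\top,\delta^\top)^\top,
\]
and $p(x\mid\xi)$ is multiplied by
\begin{equation}\label{eq:ratio}
 \exp\bigl(z_j^\top\Omega_a^{-1/2}\delta-\tfrac12\delta^\top\Omega_a^{-1}\delta\bigr)\,
 \frac{\Phi\{G_a+\Delta_j(\delta)\}}{\Phi(G_a)} .
\end{equation}
The $j$th summand of $\Lambda$ combines Taylor coefficients of \eqref{eq:ratio} of order $d\in\{4,6\}$, with bounded weights depending only on $\xi_j$. Each of its finitely many terms is a product of such a weight and three factors:
\begin{itemize}
\item an entry of $\Phi^{-1}\nabla^k_{G_a}\Phi$, which is common to all $j$ in group $a$;
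\item a Hermite polynomial of degree $s$ in $z_j$, with a coefficient of size $O(J^{-s/2})$;
\item a product of $k_1\le k$ entries of $X_j$.
\end{itemize}
Here $s+k_1+2(k-k_1)=d$, so $k_1-s=2k-d\le2k-4$. Each entry of $X_j$ is $\sqrt J$ times a linear function of $(z_j,\xi_j)$ with bounded coefficients. By \eqref{eq:key}, the term has the form
\[
 Y_a\,\phi(z_j,\xi_j),\qquad Y_a=O_*(m^{-k/2}J^{k-2}),
\]
with $\phi$ as in Step 5. There are three cases.

If $k\ge2$, the term is $O_*(1/m)$ because $J\le\sqrt m$. Its sum over all $m$ variants is $O_*(1)$.

If $k=1$, then $(s,k_1)$ is $(d-1,1)$ or $(d-2,0)$. In both cases $s>k_1$, so $\E\phi(g_j,\xi_j)=0$. By \eqref{eq:a}, the sum over all $J$ groups is $O_*(J\cdot m^{-1/2}J^{-1}\sqrt r)=O_*(1)$.

The terms with $k=0$ add up to a function $\phi_a(z_j,\xi_j)$. It combines Hermite polynomials of degrees four and six, with coefficients of size $O(J^{-2})$. By \eqref{eq:b} and independence of the pairs $(g_j,\xi_j)$,
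\[
 \Bigl\|\sum_a\sum_{j\in a}\phi_a(z_j,\xi_j)\Bigr\|_2\le\Bigl\{r\sum_a\E\phi_a(g_j,\xi_j)^2\Bigr\}^{1/2}+O(J^{-1}).
\]
Finally, $\Omega_a^{-1/2}=\ell_a^{-1/2}\{I_2+O(\ell_a^{-1})\}$. Up to an $L^2$ error of at most $C\ell_a^{-3}$, with $C$ independent of $R_0$,
\[
 \phi_a(g_j,\xi_j)=\frac{\kappa_1\He_3(g_{j1})g_{j2}-\kappa_2g_{j1}\He_3(g_{j2})}{6\ell_a^2}.
\]
The right side has variance $(\kappa_1^2+\kappa_2^2)/(6\ell_a^4)$. Combining the three cases with \eqref{eq:Lambda} proves \eqref{eq:info}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Upper bounds.}
The bounds on $\mathfrak R_{\rm score}$ follow from Theorem~\ref{thm:upper} when $L^4\le N$, and from boundedness of $\widetilde\beta$ otherwise. If $R$ is known, add to $R^{-1}\widehat\Gamma$ independent Gaussian noise with covariance $(\epsilon^{-1}I-R^{-1})\otimes\Sigma$. The result follows \eqref{eq:model} with LD matrix $I$ and error covariance $\Sigma/\epsilon$. Theorem~\ref{thm:upper} with $L=1$ gives risk at most $C/N$. Averaging the estimator over the added noise does not increase its risk.

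\paragraph{Reduction to Fisher information.}
Fix normal scale mixtures satisfying Assumption~\ref{as:3} with $\kappa_1^2+\kappa_2^2=\kappa^2$, and let $0<V'<V$. Choose an interior point of $\Theta$ at which $\|\dot\beta\|^2>V'$, and put $\psi(\theta)=\dot\beta^\top\beta(MU_\theta)/\|\dot\beta\|$. On a small interval $[-t_0,t_0]$, the matrices $MU_\theta$ correspond to points of $\Theta$ and $\psi'\ge\sqrt{V'}$.

Give $\theta$ the density $t_0^{-1}\cos^2\{\pi\theta/(2t_0)\}$ on this interval, whose Fisher information is $\pi^2/t_0^2$. Independently, give $R$ a prior on $\mathcal R_N(L)$ under which the LD scores are deterministic. The van Trees inequality \citep{gill} shows that every estimator $\widehat\psi$ based on $\widehat\Gamma$ has Bayes risk
\begin{equation}\label{eq:vt}
 \E\{\widehat\psi-\psi(\theta)\}^2\ge\frac{\{\E\psi'(\theta)\}^2}{\E\,\mathcal I(\theta)+\pi^2/t_0^2}
 \ge\frac{V'}{\sup_\theta\mathcal I(\theta)+\pi^2/t_0^2}.
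\end{equation}
Here $\mathcal I$ is the information in $\widehat\Gamma$ with $R$ integrated out; the marginal density is smooth in $\theta$ by Step 1 above. Thus \eqref{eq:vt} bounds $\mathfrak R_{\rm score}$ from below. Taking $R=I$ and using \eqref{eq:trivial} shows that both minimax risks are at least $c/N$.

\paragraph{The prior on $R$.}
Let $\rho=1-\epsilon$ and
\[
 J=\min\bigl\{\lfloor(L-\epsilon)/\rho\rfloor,\ \lfloor(N/3)^{1/2}\rfloor\bigr\}.
\]
If $J<3$, then $L<3$ or $N<27$, and the bound $c/N$ suffices. Suppose $J\ge3$. Divide the variants into $K$ segments, each of length at least $3J^2$. Every integer at least $(J-1)(J-2)$ is a nonnegative integer combination of $J$ and $J-1$. Each segment length can therefore be written as $Jr+(J-1)r'$ with $r,r'\ge J$.

On each segment, place two independent random lifts. The first is the $r$-lift of the equicorrelation matrix of order $J$ with correlation $\rho\{(J-2)/(J-1)\}^{1/2}$. The second is the $r'$-lift of the equicorrelation matrix of order $J-1$ with correlation $\rho$. Different segments are independent. Every LD score then equals
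\[
 \ell=1+\rho^2(J-2),
\]
and the spectrum is deterministic and lies in $[\epsilon,\epsilon+\rho J]\subseteq[\epsilon,L]$. Both correlations lie in $[\rho/\sqrt2,\rho]$, so Theorem~\ref{thm:info}(ii) applies. Information adds over the $2K$ blocks, and Minkowski's inequality gives
\begin{equation}\label{eq:total}
 \mathcal I(\theta)^{1/2}\le\Bigl\{\frac{N\kappa^2}{6\ell^4}\Bigl(1+\frac C\ell\Bigr)\Bigr\}^{1/2}+C\sqrt K .
\end{equation}

For part (i), take $K=\max(1,\lfloor N/J^4\rfloor)$ segments with lengths as equal as possible. These lengths lie between $3J^2$ and $2J^4\le CL^4$. Then
\[
 \mathcal I(\theta)\le C(1+N/J^4)\le C(1+N/L^4),
\]
where the last step holds for either value in the definition of $J$. Now \eqref{eq:vt} gives the required bound.

For part (ii), take $K=1$. Eventually $J=\lfloor(L-\epsilon)/\rho\rfloor$, so $\ell/\ell_*\to1$ and $N/\ell^4\to\infty$. Equations \eqref{eq:vt} and \eqref{eq:total} give
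\[
 \liminf\frac{N}{\ell_*^4}\,\mathfrak R_{\rm score}(N,L)\ge\frac{6V'}{\kappa^2}.
\]
Letting $V'\uparrow V$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:norm}}

Write $a_j=\ell_j^{-2}\sum_kR_{jk}^4$ for the attenuation factor of \citet{mz}. The matrix $R_*$ has two diagonal blocks.

The first is an equicorrelation matrix of order $t^4$ with correlation $1/(2t)$. For large $t$, its eigenvalues lie in $[\epsilon,t^3]$. Its LD scores are asymptotic to $t^2/4$, and $\sum_kR_{jk}^4\le2$. The sum of $a_j$ over this block is therefore bounded.

The second is a realisation of \eqref{eq:lift} with $J=r=t^3$ and equicorrelation $1-\epsilon$. Its eigenvalues lie in $[\epsilon,t^3]$, and its LD scores have order $t^3$. An entry of a Haar orthogonal matrix has fourth moment $3/\{r(r+2)\}$. Hence some realisation has $\sum_{j,k}R_{jk}^4\le4t^6$, and for it the sum of $a_j$ is also bounded. The average $\bar a$ of the $a_j$ over $R_*$ is thus at most $Ct^{-6}$.

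Since $\Sigma=0$, H-JADE is ordinary JADE applied to $s_j=\ell_j^{-1/2}x_j$. For fixed $t$, the copies of $R_*$ are independent and identically distributed, so all sample moments have errors $O_p(N^{-1/2})$. After ordering and signing its columns, the estimated mixing matrix is $I_2+\mathcal E$ with $\mathcal E=O_p(N^{-1/2})$. Because $\kappa_2=0$, the expansion in the proof of Lemma~\ref{lem:lin} shows that the $1112$ sample cumulant of the demixed observations is $O_p(N^{-1})$. By multilinearity and symmetry of the sources, this cumulant also equals
\[
 \frac1N\sum_j\He_3(s_{j1})s_{j2}-\bar a\kappa_1\mathcal E_{21}+O_p(N^{-1}).
\]
As $\widehat\beta_{21}=\mathcal E_{21}+O_p(N^{-1})$, we obtain
\[
 \sqrt N\,\widehat\beta_{21}=\frac1{\bar a\kappa_1\sqrt N}\sum_j\He_3(s_{j1})s_{j2}+o_p(1).
\]

As $t\to\infty$, every $s_j$ in the first block differs by $o(1)$ in $L^8$ from the common vector $t^{-2}\sum_k\eta_k$, where the sum is over that block. This vector converges to a standard normal vector together with all its moments. The sum of $\He_3(s_{j1})s_{j2}$ over the first block therefore has variance $\{6+o(1)\}t^8$. The second block is independent of the first. By the central limit theorem, $\sqrt N\widehat\beta_{21}$ has a normal limit with variance at least
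\[
 \frac{\{6+o(1)\}t^8}{(t^4+t^6)\,\bar a^2\kappa_1^2}\ge ct^{14}=cL^{14/3}.
\]
This proves the proposition. \qed

\end{document}
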